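\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[a4paper]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\crit}{\operatorname{crit}}

\title{A short proof of the oracle inequality for covariance estimation
by unbiased risk estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the oracle inequality of Lescornel, Loubes and
Chabriac for a covariance estimator chosen by Unbiased Risk Estimation
(U.R.E.). Their vectorization and their bias and variance formulas are
replaced by Pythagoras' theorem, applied to an independent copy of the
sample. The proof gives smaller constants under the same assumptions, and a
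separate example shows that these constants are optimal.
\end{abstract}

\section{Introduction}

The covariance of a random process is needed for tasks such as spatial
prediction and principal component analysis, and there is often no
parametric form for it. Bigot, Biscay, Loubes and Mu\~niz-Alvarez
\cite{BBLM} proposed to project the empirical covariance onto a model and to
choose the model by penalization. Their penalty depends on unknown fourth
moments. Penalties computed from the data were studied by Lescornel, Loubes
and Chabriac \cite{LLC}, through the U.R.E. principle of
\cite{Mallows,Stein}, and by Biscay, Lescornel and Loubes \cite{BLL}, through
concentration inequalities that require higher moments.

Suppose that $n$ independent copies of a centred process are observed at $p$
fixed points. Each model $m$ gives an estimator $\hat\Sigma_m$ of the
covariance matrix $\Sigma$, with quadratic risk $R(m)$, and the U.R.E. rule
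picks one of them, $\hat\Sigma$. The main result of \cite{LLC}
(Theorem~4.3; all comparisons below refer to the arXiv version) bounds the
risk of $\hat\Sigma$ by
$$(1+A^{-1})\min_m R(m)+(4+A)\,v\qquad\text{for every }A>0,$$
where $v$ is the risk of the empirical covariance. The only earlier proof
known to us is that of its authors. It vectorizes the model and computes the
risk, the mean penalty and the mean residual as traces involving Kronecker
products. It then bounds a cross term by two applications of the
Cauchy--Schwarz inequality and a second comparison with the oracle.

In this note, we prove the theorem without evaluating any of those three
quantities. Let $S$ be the empirical covariance and $S'$ an independent copy
of it. On average, the penalty is the squared distance between the
projections of $S$ and $S'$, and the residual is the squared distance from
$S'$ to its projection. These two segments are the legs of a right triangle,
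which gives the mean of the criterion at once. One elementary inequality then
finishes the proof.

The tools are classical. Measuring error against an independent copy is the
usual interpretation of Mallows' $C_p$ \cite{Mallows,Efron}. The pairwise
form of the sample variance is a basic example of a $U$-statistic
\cite{Hoeffding}. The last step is the standard argument for minimum distance
estimators, see for instance \cite{DL}. From \cite{LLC} we keep the plan of
passing through $S$ and bounding the minimum of an unbiased criterion by its
value at the oracle; the latter step also appears in \cite[Section~2]{TR}.
What we add is the shorter derivation and the optimal constants.

Section~\ref{sec:frame} fixes the notation and Section~\ref{sec:models}
describes the candidate estimators. The oracle inequality is stated in
Section~\ref{sec:ure}, and Section~\ref{sec:ex} presents an example which
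shows its sharpness. Both proofs are in the Appendix. The first does not
depend on the example.

\section{The statistical setting}\label{sec:frame}

Let $X=(X(t))_{t\in T}$, $T\subset\R^d$, be a real centred process with
finite fourth moments. Fix $t_1,\dots,t_p\in T$ and $n\geqslant2$. The data
$x_1,\dots,x_n$ are independent copies of $x=(X(t_1),\dots,X(t_p))^\top$. Put
$$Y_i=x_ix_i^\top,\qquad \Sigma=\E Y_1,\qquad S=\frac1n\sum_{i=1}^nY_i .$$
Matrices carry the Frobenius inner product $\langle B,C\rangle=\tr(BC^\top)$
and its norm $\|\cdot\|$.

If $Z$ and $Z'$ are independent square integrable random matrices and $Z$ is
centred, then $\E\langle Z,Z'\rangle=0$. In particular, for i.i.d. centred
square integrable $Z_1,\dots,Z_n$,
\begin{equation}\label{mean}
\E\Big\|\frac1n\sum_{i=1}^nZ_i\Big\|^2=\frac1n\,\E\|Z_1\|^2 .
\end{equation}
Let $\Phi$ be the covariance matrix of the $p^2$ entries of $Y_1$. Its trace
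is the sum of their variances, namely $\E\|Y_1-\Sigma\|^2$, so \eqref{mean}
gives
$$v:=\E\|S-\Sigma\|^2=\frac{\tr(\Phi)}{n}.$$

\section{The collection of estimators}\label{sec:models}

Take a countable family $(g_\lambda)_{\lambda\in\Lambda}$ of real functions on
$T$ and a finite collection $\M$ of finite subsets of $\Lambda$. For
$m\in\M$, let $\Pi_m$ be the orthogonal projector of $\R^p$ onto the span of
the vectors $(g_\lambda(t_j))_{1\leqslant j\leqslant p}$, $\lambda\in m$.
Define
$$P_mB=\Pi_mB\Pi_m\quad(B\in\R^{p\times p}),\qquad
\hat\Sigma_m=P_mS,\qquad R(m)=\E\|\Sigma-\hat\Sigma_m\|^2 .$$
These are the estimators of \cite{BBLM,LLC}. From
$\Pi_m^2=\Pi_m=\Pi_m^\top$ we get $P_m^2=P_m$ and
$\langle P_mB,C\rangle=\langle B,P_mC\rangle$. Thus $P_m$ is an orthogonal
projection of $\R^{p\times p}$. The oracle inequality uses no other property
of the models.

\section{Oracle inequality for the U.R.E. method}\label{sec:ure}

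Let $m_0$ minimize $R$ over $\M$. The criterion of \cite{LLC} is
$$\crit(m)=\|S-\hat\Sigma_m\|^2+\frac{2\hat\gamma_m^2}{n},\qquad
\hat\gamma_m^2=\frac1{n-1}\sum_{i=1}^n\|P_mY_i-P_mS\|^2 .$$
Let $\hat m$ minimize it over $\M$, with any measurable rule for ties, and
set $\hat\Sigma=\hat\Sigma_{\hat m}$.

\begin{theo}\label{oracle}
For every $\tau>0$,
\begin{equation}\label{sharp}
\E\|\hat\Sigma-\Sigma\|^2\leqslant(1+\tau^{-1})\big(R(m_0)+v\big)+(1+\tau)\,v .
\end{equation}
In particular, for every $A>0$,
\begin{equation}\label{llc}
\E\|\hat\Sigma-\Sigma\|^2\leqslant
(1+A^{-1})\inf_{m\in\M}\E\|\Sigma-\hat\Sigma_m\|^2+(4+A)\frac{\tr(\Phi)}{n}.
\end{equation}
\end{theo}

Inequality \eqref{llc} is Theorem~4.3 of \cite{LLC}, where it is stated for
$n\geqslant3$.

\section{An extremal example}\label{sec:ex}

No other proof can give better constants than \eqref{sharp} at this level of
generality.

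\begin{prop}\label{best}
Fix $n\geqslant2$ and $A>0$. The smallest $K$ such that
\begin{equation}\label{K}
\E\|\hat\Sigma-\Sigma\|^2\leqslant(1+A^{-1})R(m_0)+Kv
\end{equation}
for all $p$, all processes and all collections of models is $K=4$ if
$A\leqslant1$, and $K=2+A+A^{-1}$ if $A\geqslant1$.
\end{prop}

In particular, no finite $K$ works with leading factor $1$. A similar
obstruction for rules that select a single estimator is well known in
aggregation theory, see \cite{JRT}.

The example has one model in a direction orthogonal to the noise, and many
models which follow the noise and overshoot it. Put $\tau=\max(A,1)$, and
choose $c\in(1,1+\tau)$, an integer $N\geqslant n$ and $\varepsilon>0$. Let
$p=N+2$, let $e_0,\dots,e_{N+1}$ be the standard basis of $\R^p$, and identify
functions on $T=\{t_1,\dots,t_p\}$ with vectors. The process is
$$x=\eta\,(e_0+\varepsilon z),$$
where $z$ is uniform on $\{\pm e_1,\dots,\pm e_N\}$ and $\eta$ is an
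independent uniform sign. Write $z_1,\dots,z_n$ for the copies of $z$ in the
sample and $\bar z$ for their mean. Let $\Omega$ be the event that they lie on
$n$ different axes, and let $W$ be the finite set of values of $\bar z$ on
$\Omega$. Every $w\in W$ has squared Euclidean length $|w|^2=1/n$. Finally,
set
$$a_*=\sqrt{\frac{\tau^2-1}{n}}\;e_{N+1},\qquad
\mathcal A=\{a_*\}\cup\{cw:w\in W\}.$$
The models are indexed by $a\in\mathcal A$, and model $a$ consists of the
single function $g_a=e_0+\varepsilon a$.

\section{Appendix}

\begin{proof}[\textbf{Proof of Theorem \ref{oracle}}]
Write $P=P_{m_0}$. Let $(Y_1',\dots,Y_n')$ be an independent copy of
$(Y_1,\dots,Y_n)$, with average $S'$. The matrices $D_i=PY_i-PS$ sum to zero,
so
$$\sum_{i\neq j}\|P(Y_i-Y_j)\|^2=\sum_{i,j}\|D_i-D_j\|^2
=2n\sum_i\|D_i\|^2=2n(n-1)\,\hat\gamma_{m_0}^2 .$$
Each of the $n(n-1)$ terms on the left has the law of $\|P(Y_1'-Y_1)\|^2$.
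Hence, by \eqref{mean},
$$\E\,\frac{2\hat\gamma_{m_0}^2}{n}=\frac1n\,\E\|P(Y_1'-Y_1)\|^2
=\E\|PS'-PS\|^2 .$$
As $S'$ has the law of $S$, it follows that
\begin{equation}\label{pyth}
\E\crit(m_0)=\E\|S'-PS'\|^2+\E\|PS'-PS\|^2=\E\|S'-PS\|^2=v+R(m_0).
\end{equation}
The second equality is Pythagoras' theorem, since $S'-PS'$ is orthogonal to
the range of $P$. The third holds because $S'-\Sigma$ is centred and
independent of $\Sigma-PS$.

The penalty is nonnegative, so
$\|\hat\Sigma-S\|^2\leqslant\crit(\hat m)\leqslant\crit(m_0)$. For any
matrices $B$ and $C$ we have
$\|B+C\|^2\leqslant(1+\tau^{-1})\|B\|^2+(1+\tau)\|C\|^2$, the difference being
$\tau^{-1}\|B-\tau C\|^2$. Therefore
$$\|\hat\Sigma-\Sigma\|^2\leqslant(1+\tau^{-1})\crit(m_0)+(1+\tau)\|S-\Sigma\|^2 .$$
Taking expectations and using \eqref{pyth} gives \eqref{sharp}. For
$\tau=1+A$, the coefficient of $R(m_0)$ is at most $1+A^{-1}$ and that of $v$
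is $3+A+(1+A)^{-1}\leqslant4+A$. This gives \eqref{llc}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{best}}]
The stated value of $K$ is admissible, by \eqref{sharp} with $\tau=\max(A,1)$.

For the converse, take the example of Section~\ref{sec:ex} and let
$\varepsilon\to0$ with $n,N,c,\tau$ fixed. Since $a$ and the $z_i$ range over
finite sets, all remainders below are uniform. Put $H=e_0e_0^\top$, and for
$b\perp e_0$ put $J(b)=e_0b^\top+be_0^\top$. The map $J$ is linear and
$\|J(b)\|^2=2|b|^2$. We have $Y_i=H+\varepsilon J(z_i)+O(\varepsilon^2)$ and
$\E z=0$, so
$$S=H+\varepsilon J(\bar z)+O(\varepsilon^2),\qquad \Sigma=H+O(\varepsilon^2).$$
For $a\in\mathcal A$, both $|g_a|^2=1+\varepsilon^2|a|^2$ and
$(g_a^\top x_i)^2=(1+\varepsilon^2a^\top z_i)^2$ are $1+O(\varepsilon^2)$.
Thus
$$P_aY_i=\frac{(g_a^\top x_i)^2}{|g_a|^4}\,g_ag_a^\top
=H+\varepsilon J(a)+O(\varepsilon^2).$$
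The average $\hat\Sigma_a$ has the same expansion. Hence
$\hat\gamma_a^2=O(\varepsilon^4)$ and, using $\E|\bar z|^2=1/n$,
$$\frac{\crit(a)}{2\varepsilon^2}\to|\bar z-a|^2,\qquad
\frac{\|\hat\Sigma_a-\Sigma\|^2}{2\varepsilon^2}\to|a|^2,\qquad
\frac{v}{2\varepsilon^2}\to\frac1n .$$
On $\Omega$, the point $c\bar z$ belongs to $\mathcal A$ and
$$|\bar z-c\bar z|^2=\frac{(c-1)^2}{n}<\frac{\tau^2}{n}=|\bar z-a_*|^2 .$$
So for small $\varepsilon$, the model $a$ selected on $\Omega$ is not $a_*$,
and therefore has $|a|^2=c^2/n$. On the other hand,
$R(m_0)\leqslant R(a_*)$ and $R(a_*)/v\to\tau^2-1$. Dividing \eqref{K} by $v$
and letting $\varepsilon\to0$, we obtain
$$K\geqslant c^2\,\mathbb P(\Omega)-(1+A^{-1})(\tau^2-1).$$
Now $\mathbb P(\Omega)=\prod_{k=0}^{n-1}(1-k/N)\to1$ as $N\to\infty$. Letting
also $c\to1+\tau$ gives
$$K\geqslant(1+\tau)^2-(1+A^{-1})(\tau^2-1).$$
The right side is $4$ when $\tau=1$, and $2+A+A^{-1}$ when $\tau=A$.
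\end{proof}

\end{document}
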